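\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\simi}{sim}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Mset}{\langle M\rangle}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Robust Control of Arbitrarily Switched Linear Systems: The Complexity of Controllers and Value Functions}}
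\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a linear system that can be stabilized under arbitrary switching can always be stabilized by a small controller. We consider rational systems whose optimal worst-case quadratic cost is at most $\kappa|x|^2$, and we allow arbitrary digital controllers, with memory and unlimited design time. We prove that controllers of size polynomial in $\kappa$ and in the system description always suffice to keep the state bounded if and only if $\PSPACE\subseteq\Ppoly$. With $\log\kappa$ in place of $\kappa$, the condition becomes $\EXP\subseteq\Ppoly$, even in one fixed (large) state dimension. Both inclusions are believed to be false. For systems on which the zero input costs at most $\kappa|x|^2$, the same conditions characterize the existence of small controllers within a factor $\kappa^{1-\eta}$ of optimal, for any fixed $\eta\in(0,1)$. We also show that approximating the optimal value function is $\PSPACE$-complete when $\kappa$ is given in unary and $\EXP$-complete when it is given in binary. All lower bounds hold with two modes and one input. In the proof, the switching signal plays an interactive proof, and the input places bets that simulate fair coins.
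\end{abstract}

\section{Introduction}

A feedback law has to fit on the device that runs it. For linear time-invariant systems this is never an obstacle, since one gain matrix is both stabilizing and optimal for a quadratic cost. Under time-varying uncertainty, static linear feedback is no longer sufficient~\cite{BM99}, and the size of the controller becomes a design issue.

We study this issue for arbitrarily switched linear systems,
\[
x_{k+1}=A_{i_k}x_k+B_{i_k}u_k,\qquad i_k\in\{1,\dots,M\},
\]
where an adversary picks the modes. Robust model predictive control (RMPC) handles them by optimizing online over a scenario tree of exponential size. Ninite, Banse, Berger and Jungers~\cite{NBBJ} recently proposed to move this work offline. From a path-complete graph, they synthesize an explicit piecewise-linear policy and a certified bound on its cost. On their benchmark, small graphs match RMPC at a tiny fraction of its online cost. They leave open how well the optimal value function and policy can be approximated as the graph grows.

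Behind this lies a more basic question: \emph{does a compact controller with good performance exist at all?} There are reasons to hope so. The problem is unconstrained, the state is measured, and the optimal value function is the square of a norm. Moreover, the classical hardness results for switched systems concern stability analysis. They are compatible with good controllers being simple and merely hard to find or certify.

\paragraph*{Contributions}
We answer the question in the negative, under a standard complexity assumption that we also show to be necessary. Let $\kappa$ be such that the optimal cost from every state $x$ is at most $\kappa|x|^2$. Let $Z$ be the number of bits describing the rational system, the initial state and $\kappa$.
\begin{itemize}
\item \emph{Controllers (Theorem~\ref{thm:controllers}).} Digital controllers of size $\poly(Z+\kappa)$ can keep all such systems bounded if and only if $\PSPACE\subseteq\Ppoly$. For size $\poly(Z)$, the condition is $\EXP\subseteq\Ppoly$, even in one fixed dimension. On systems where the zero input costs at most $\kappa|x|^2$, and is thus within a factor $\kappa$ of optimal, the same conditions govern the factor $\kappa^{1-\eta}$ for fixed $\eta\in(0,1)$.

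\item \emph{Value functions (Theorem~\ref{thm:values}).} Approximating the optimal value function, and distinguishing the above systems from unstabilizable ones, are $\PSPACE$-complete for unary $\kappa$ and $\EXP$-complete for binary $\kappa$. In the binary case, polynomial-time algorithms are thus ruled out unconditionally, even in one fixed dimension.

\item \emph{Existing methods (Section~\ref{sec:consequences}).} The controller lower bound covers finite-precision path-complete policies on all graphs. In addition, approximating the optimal value of a single unconstrained RMPC problem within a constant factor is $\PSPACE$-complete when the horizon is given in unary.
\end{itemize}
The lower bounds use two modes, one input and a common input matrix. They are worst-case statements, and the fixed dimension is large.

The main idea is as follows. The switching signal writes down a run of an interactive proof, and the state is amplified after each accepted run. The adversary chooses the verifier's coins as well as the prover's messages, which would normally make the proof worthless. However, before each coin $\eps=\pm1$, the controller chooses an input $u$, and the amplitude of the state changes by $\eps u$. The identity
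\begin{equation}\label{eq:hedge}
\min_u\max\{a+u,\,b-u\}=\tfrac12(a+b)
\end{equation}
then turns an adversarial coin into a fair one. To prevent growth, the controller must bet in the right direction, and this requires it to know which statements are true.

\paragraph*{Related work}
Path-complete methods originate in stability analysis~\cite{AJPR} and were applied to value functions in~\cite{NBBJconf,NBBJ}. For stabilization, an asymptotically exact hierarchy of linear matrix inequalities is given in~\cite{LDG25}, and static homogeneous feedback is shown to suffice in~\cite{LDG26}. These results do not provide controllers of polynomial size. The special case of stabilization in finitely many steps is solved by linear algebra and linear gains~\cite{PLG}.

For systems without input, approximating the joint spectral radius is $\NP$-hard~\cite{TB97}, boundedness is undecidable~\cite{BT00}, and Lyapunov functions in the usual templates can be arbitrarily complex~\cite{AJ16}. Recent hardness results concern static output feedback~\cite{ACNT}, the verification of control invariance~\cite{VH}, and the stability of a given MPC loop~\cite{Lof}. None of these bounds the size of an arbitrary controller.

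The closest precedents concern discrete stochastic control. Games against nature and finite-horizon partially observed Markov decision processes (MDPs) are $\PSPACE$-complete~\cite{Pap85,PT87}, and succinctly described MDPs are $\EXP$-complete~\cite{Lit97}. Allender et al.~\cite{AAKMR} used interactive proofs to show that factored MDPs have no small near-optimal policies unless $\PSPACE\subseteq\Ppoly$, and we follow their use of such proofs. In those models, the controller takes discrete actions and randomness is part of the dynamics. Here there is no randomness, the controller faces a convex problem, and it only has to keep the state bounded.

Several ingredients are classical. Identity~\eqref{eq:hedge} is the hedging argument of binomial option pricing and game-theoretic probability~\cite{CRR,SV}. Storing words in the digits of a number is standard for probabilistic automata~\cite{BC03}, and so is the block-matrix representation of graph-constrained switching~\cite{Koz14}.

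\paragraph*{Outline}
Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:prelim} collects background on dynamic programming and interactive proofs. Section~\ref{sec:construction} turns a proof system into a switched system. Section~\ref{sec:main} states and proves the two main theorems, and Section~\ref{sec:consequences} applies them to path-complete policies and RMPC.

\paragraph*{Notation}
We write $\Mset=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $e_j$ for the standard basis vectors. The empty word is $\varnothing$. The class $\Ppoly$ consists of the languages with Boolean circuits of polynomial size. Either of the inclusions $\PSPACE\subseteq\Ppoly$ and $\EXP\subseteq\Ppoly$ would collapse the polynomial hierarchy; see~\cite{AB09} for this and other standard facts of complexity theory.

\section{Problem statement}\label{sec:problem}

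We consider the system and stage cost
\begin{equation}\label{eq:system}
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad c(x,u)=|x|^2+|u|^2,
\end{equation}
with $x_k\in\Re^n$, $u_k\in\Re^m$, and an arbitrary switching signal $\sigma:\Ne\to\Mset$. We call the system \emph{elementary} if $M=2$, $m=1$ and $B_1=B_2$.

\begin{definition}[Value functions]
For a policy $\phi:\Re^n\to\Re^m$, let $J^\phi(x)=\sup_\sigma\sum_{k\ge0}c(x_k,\phi(x_k))$, where $x_0=x$ and $u_k=\phi(x_k)$. Let $J^\star=\inf_\phi J^\phi$. The system is \emph{$\kappa$-stabilizable} if $J^\star(x)\le\kappa|x|^2$ for all $x$. It is \emph{$\kappa$-stable} if the zero policy already satisfies this bound.
\end{definition}

The parameter $\kappa$ acts as an inverse stability margin: by the Bellman equation below, the optimal closed loop of a $\kappa$-stabilizable system satisfies $|x_k|^2\le\kappa(1-1/\kappa)^k|x_0|^2$.

An \emph{instance} consists of a system~\eqref{eq:system} with rational matrices, a rational initial state $x_0\ne0$, and an integer $\kappa\ge2$. Its \emph{size} $Z$ is the total length of these data in binary.

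\begin{definition}[Digital controller]\label{def:controller}
For a word length $r\ge1$, the \emph{reading} of a vector is obtained by clipping each coordinate to $[-2^r,2^r]$ and rounding it down to a multiple of $2^{-r}$. A \emph{digital controller} is a Boolean circuit with a memory register, whose initial content is prescribed. At time $k$, it receives its memory and the reading of $x_k$. It returns its next memory and an input $u_k$ in the same number format. A \emph{mode-dependent} controller also receives $\sigma(k)$. The \emph{size} of the controller is its number of gates, including input and output gates.
\end{definition}

A controller \emph{keeps an instance bounded} if the trajectory from $x_0$ is bounded for every $\sigma$. Its \emph{cost} is $\sup_\sigma\sum_kc(x_k,u_k)$. Boundedness is the natural minimal requirement, because a finite word length generally prevents convergence to the origin.

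The circuit may depend on the instance in any way, so offline computation is free. The definition covers finite-precision implementations of piecewise-linear policies, dynamic controllers and neural networks. It also covers online optimization, with a size polynomial in the storage and the computation time per step. Our goal is to determine how large such controllers must be, and how hard it is to compute $J^\star$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Robust dynamic programming}

For a given initial state, a \emph{strategy} chooses $u_k$ as a function of $\sigma(0),\dots,\sigma(k-1)$. The best worst-case cost of a strategy over $N$ stages is $J_N$, where
\begin{equation}\label{eq:vi}
J_0=0,\qquad J_{N+1}(x)=\min_u\Big[c(x,u)+\max_{i\in\Mset}J_N(A_ix+B_iu)\Big].
\end{equation}
Clearly $J_N\le J_{N+1}\le J^\star$. For $N\ge1$, induction shows that $J_N$ is convex, even, homogeneous of degree two and at least $|\cdot|^2$. Hence $\sqrt{J_N}$ is a norm. The next two propositions use standard arguments; compare~\cite{LR06,LDG26} and~\cite{CT89}.

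\begin{proposition}[Truncation]\label{prop:dp}
Let $\kappa\ge2$. Suppose that $\kappa(1-1/\kappa)^N\le\frac12$ and $J_{N+1}\le\kappa|\cdot|^2$. Then $J^\star=\lim_kJ_k$ is the square of a norm, it satisfies the Bellman equation
\[
J^\star(x)=\min_u\Big[c(x,u)+\max_iJ^\star(A_ix+B_iu)\Big],
\]
and $J^\star\le J_{N+1}+2\kappa^2(1-1/\kappa)^N|\cdot|^2$. In particular, if every $x$ admits a strategy of worst-case cost at most $\kappa|x|^2$, then the system is $\kappa$-stabilizable.
\end{proposition}

\begin{proof}
Under an optimal $(N+1)$-stage strategy, the numbers $v_k=J_{N+1-k}(x_k)$ satisfy
\[
v_{k+1}\le v_k-|x_k|^2\le(1-1/\kappa)v_k.
\]
Thus $|x_N|^2=v_N\le\kappa(1-1/\kappa)^N|x_0|^2\le\frac12|x_0|^2$. Restarting this strategy every $N$ steps costs at most $2\kappa|x_0|^2$. Therefore $J_\infty=\lim_kJ_k\le2\kappa|\cdot|^2$ is the square of a norm.

The convergence is locally uniform by Dini's theorem, and the minimizers in~\eqref{eq:vi} satisfy $|u|^2\le2\kappa|x|^2$. So $J_\infty$ solves the Bellman equation. Summing this equation along the trajectories of a minimizing policy $\phi$ gives $J^\phi\le J_\infty$, whence $J^\star=J_\infty$. The error bound follows by applying $\phi$ after the first $N$ steps. Finally, under the last hypothesis, $J_k\le\kappa|\cdot|^2$ for all $k$, and we pass to the limit.
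\end{proof}

\begin{proposition}[Discretization]\label{prop:algo}
Let a rational system, a rational state $x$, an integer $\kappa\ge2$ and a rational accuracy $\beta\in(0,1)$ be given. In each item, $Z'$ is the binary length of all the data.
\begin{enumerate}
\item[(i)] Given integers $K,N\ge1$ such that $J_k\le\kappa|\cdot|^2$ for all $k<N$, one can compute $\min\{J_N(x),K\}$ within $\beta$, either in time $2^{\poly(Z')}$ or in space $N\poly(Z')$.
\item[(ii)] If the system is $\kappa$-stabilizable, one can compute $J^\star(x)$ within $\beta$, and an input $u$ with
\[
c(x,u)+\max_iJ^\star(A_ix+B_iu)\le J^\star(x)+\beta,
\]
either in time $2^{\poly(Z')}$ or in space $\poly(Z'+\kappa)$.
\end{enumerate}
The resource bounds hold even when the hypotheses on the system fail.
\end{proposition}

\begin{proof}
(i) The functions $\hat J_k=\min\{J_k,K\}$ satisfy
\[
\hat J_{k+1}(y)=\min\Big\{K,\ \min_{|u|^2\le K}\big[c(y,u)+\max_i\hat J_k(A_iy+B_iu)\big]\Big\}.
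\]
For $k\ge1$, they equal $K$ outside the ball $|y|^2\le K$. For $k<N$, they are $2\sqrt{\kappa K}$-Lipschitz. Evaluate the recursion with $u$ on a grid of mesh $\zeta$, rounding each successor state to a grid of the same mesh. Each level adds an error of at most $\Lambda\zeta$, with an explicit $\Lambda\le2^{\poly(Z')}$. Take $\zeta=\beta/(N\Lambda)$. The relevant grid points then have $\poly(Z')$ bits. Tabulation gives the time bound, and depth-first evaluation gives the space bound.

(ii) Take an integer $K>\kappa|x|^2+1$ of polynomial bit length. By Proposition~\ref{prop:dp}, some $N=O(\kappa\log(\kappa K/\beta))$ gives $J^\star-J_N\le\beta/3$ on the ball $|y|^2\le K$. Run (i) with horizon $N+1$ and accuracy $\beta/3$. This approximates $J^\star(x)$, and the input $u$ selected at the top level satisfies
\[
c(x,u)+\max_i\hat J_N(A_ix+B_iu)\le J^\star(x)+2\beta/3<K.
\]
Hence the cap is inactive and all successors lie in the ball. Replacing $\hat J_N$ by $J^\star$ adds at most $\beta/3$.
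\end{proof}

\subsection{Verifier games}

In a \emph{public-coin interactive proof}, a verifier tosses fair coins, shows each of them at once to a prover, and receives bits from the prover one at a time. We use the following known result. Appendix~\ref{app:ip} recalls the protocol.

\begin{proposition}[Shamir~\cite{Sha92}; Fortnow and Lund~\cite{FL93}]\label{prop:ip}
Every language $\calL\in\EXP$ has a public-coin interactive proof whose verifier, on inputs $w$ of length $\ell$, uses space $\poly(\ell)$ and time $2^{\poly(\ell)}$. If $w\in\calL$, some prover is accepted with probability $1$. If $w\notin\calL$, every prover is accepted with probability at most $\frac12$. For $\calL\in\PSPACE$, the time can be taken to be $\poly(\ell)$.
\end{proposition}

We recast these protocols as games on words.

\begin{definition}[Verifier game]
A \emph{verifier game} consists of a finite alphabet $\Sigma$ with a distinguished letter $\mathtt{y}$, and two relations $\to_+$ and $\to_-$ between words of equal length. Each relation is recognized by a finite automaton that reads pairs of letters. In each round of a play, a sign $\eps$ is announced, and the prover then replaces the current word $\omega$ by some $\omega'$ with $\omega\to_\eps\omega'$. A play on words of length $s$ is won when it reaches $\omega_{\rm win}=\mathtt{y}^s$, which has no successor. It is lost if the prover cannot move at any other word. A word is \emph{$T$-timed} if all plays from it have at most $T$ moves and all won plays have exactly $T$.
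\end{definition}

For words reachable from a timed word, the optimal winning probability under fair signs is given by $p(\omega_{\rm win})=1$ and, for $\omega\neq\omega_{\rm win}$,
\begin{equation}\label{eq:p}
p(\omega)=\tfrac12\big(p_+(\omega)+p_-(\omega)\big),\qquad p_\eps(\omega)=\max\{p(\omega'):\omega\to_\eps\omega'\}.
\end{equation}
An empty maximum is $0$. We identify signs with $\pm1$. For a language $\calL$, let $\chi(w)=+$ if $w\in\calL$ and $\chi(w)=-$ otherwise.

\begin{lemma}\label{lem:game}
For every $\calL\in\EXP$ there is a verifier game with the following property. For each $\ell$, there are integers $s=\poly(\ell)$ and $T'\le2^{\poly(\ell)}$, a word $o_\ell\in\Sigma^s$, and words $[w],[w,+],[w,-]\in\Sigma^s$ for $w\in\{0,1\}^\ell$, each computable in time $\poly(\ell)$, such that:
\begin{enumerate}
\item[(i)] $[w,\eps]$ is $T'$-timed, with $p([w,\eps])=1$ if $\eps=\chi(w)$, and $p([w,\eps])\le\frac12$ otherwise;
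\item[(ii)] the only $\eps$-successor of $[w]$ is $[w,\eps]$;
\item[(iii)] for either sign, the successors of $o_\ell$ are exactly the words $[w]$.
\end{enumerate}
Consequently, $o_\ell$ is $(T'+2)$-timed and $p(o_\ell)\le\frac34$. If $\calL\in\PSPACE$, one can take $T'=\poly(\ell)$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:ip} to $\calL$ and to its complement. Implement both verifiers in one single-tape machine with two start states, indexed by $+$ and $-$. Each step may use the announced sign or one bit from the prover, and a halted machine idles.

The first track of a word holds the configuration of this machine, padded to length $s$. A second track holds a binary counter with $j$ bits, where $T'=2^j$ exceeds the running time. A round performs one machine step and increments the counter. When the counter is full, the only move is to $\omega_{\rm win}$ if the machine has accepted; otherwise there is no move. Finite automata can check all these conditions. Let $[w,\eps]$ be the start configuration with index $\eps$, input $w$ and counter $0$. This gives (i).

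Now add two control states, in which the counter is not incremented. The word $o_\ell$ has the first of these states and $\ell$ placeholders on its tape. Its moves replace the placeholders by arbitrary bits and enter the second state, giving $[w]$. From the second state, the sign selects the start state. These moves are also recognized by finite automata.
\end{proof}

\section{From verifier games to switched systems}\label{sec:construction}

In this section the game is fixed, and implicit constants may depend on it. We are given a $T$-timed word $\omega_0\in\Sigma^s$, with $T\ge1$. We first encode words as vectors, then build a system whose switching is constrained by a graph, and finally remove the constraint.

\subsection{Encoding words}

\begin{lemma}\label{lem:encoding}
There are a vector $\theta(\varnothing)\in\Re^d$, matrices $\Phi_a$ for $a\in\Sigma$, a matrix $G$ and a number $\Delta$, all rational and computable in time $\poly(s)$, with the following properties. Define
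\[
\theta(\omega a)=\Phi_a\theta(\omega),\qquad \simi(\tilde\omega,\omega)=\theta(\tilde\omega)^\top G\,\theta(\omega).
\]
Then $\|\Phi_a\|_\infty\le1$, the entries of $G$ lie in $[-2,2]$, and every $\theta(\omega)$ lies in $[0,1]^d$ with first coordinate $1$. For all words, $0\le\simi(\tilde\omega,\omega)\le1$ and $\simi(\omega,\omega)=1$. Moreover,
\begin{equation}\label{eq:gap}
\simi(\tilde\omega,\omega)\le1-\Delta\qquad\text{for all }\omega\in\Sigma^s\text{ and all words }\tilde\omega\ne\omega\text{ of any length}.
\end{equation}
One can achieve either $d=O(s)$ and $1/\Delta=s+1$ (the \emph{long encoding}), or $d=3$ and an integer $1/\Delta=2^{O(s)}$ (the \emph{short encoding}).
\end{lemma}

\begin{proof}
Pad all words on the left with blanks. Two words as in~\eqref{eq:gap} differ in one of their last $s+1$ positions.

For the long encoding, let $\theta(\omega)$ consist of a $1$ followed by the indicator vectors of the last $s+1$ symbols. Appending a letter shifts these blocks and fills the free block using the constant coordinate. Each row of $\Phi_a$ thus has at most one nonzero entry, equal to $1$. Choose $G$ diagonal so that $\simi$ is the fraction of the $s+1$ positions at which the words agree.

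For the short encoding, identify $\Sigma$ with $\{2,4,\dots,2|\Sigma|\}$ and the blank with $0$. Put $Q=2|\Sigma|+1$, $\nu(\varnothing)=0$ and $\nu(\omega a)=(a+\nu(\omega))/Q\in[0,1)$. The vector $\theta=(1,\nu,\nu^2)$ is updated by a nonnegative matrix with row sums $1$, $(a+1)/Q$ and $(a+1)^2/Q^2$, all at most $1$. Choose $G$ so that $\simi(\tilde\omega,\omega)=1-(\nu(\tilde\omega)-\nu(\omega))^2$. Distinct digits differ by at least $2$, so~\eqref{eq:gap} holds with $\Delta=Q^{-2s-2}$.
\end{proof}

\subsection{A graph-constrained system}

Fix one of the two encodings and set
\[
\gamma=1+\Delta/8,\qquad L=T(s+2)+1.
\]
We define a directed multigraph $\calN$, with a vector space at each node and a linear map on each edge. One node is the \emph{hub} $h$, with space $\Re^d\times\Re$. The other nodes are the states of the two automata, each with space $\Re^d\otimes\Re^d\otimes\Re^d$. There are four types of edges.
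\begin{itemize}
\item An edge from $h$ to the initial state of the automaton for $\to_\eps$ carries
\[
(y,v)\mapsto(Gy+\eps ve_1)\otimes\theta(\varnothing)\otimes\theta(\varnothing).
\]
\item Each automaton transition reading $(a,a')$ carries $I\otimes\Phi_a\otimes\Phi_{a'}$.
\item An edge from each accepting state to $h$ carries the linear map $y\otimes y'\otimes y''\mapsto\big((y^\top y')\,y'',0\big)$.
\item A loop at $h$, called the \emph{reset}, carries $(y,v)\mapsto\big(\gamma\,(\theta(\omega_{\rm win})^\top Gy)\,\theta(\omega_0),0\big)$.
\end{itemize}
The adversary moves a vector along a path of $\calN$. At each visit to the hub, before the next edge is chosen, the controller adds a real number $u$, its \emph{bet}, to the coordinate $v$.

We denote the hub vector $(\alpha\theta(\omega),0)$ by $\langle\alpha,\omega\rangle$ and call $\alpha$ its \emph{amplitude}. A path that leaves the hub and returns through the automaton for $\to_\eps$ spells a pair $\tilde\omega\to_\eps\omega'$. We call such a path a \emph{round}. Since $e_1^\top\theta(\tilde\omega)=1$, the two kinds of moves act as follows:
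\begin{align}
\text{round:}\quad&\langle\alpha,\omega\rangle\mapsto\langle\alpha\simi(\tilde\omega,\omega)+\eps u,\ \omega'\rangle,\label{eq:round}\\
\text{reset:}\quad&\langle\alpha,\omega\rangle\mapsto\langle\gamma\alpha\simi(\omega_{\rm win},\omega),\ \omega_0\rangle.\label{eq:reset}
\end{align}
A round is \emph{honest} if $\tilde\omega=\omega$, and a reset is \emph{honest} if $\omega=\omega_{\rm win}$. A \emph{cycle} starts from a vector $\langle\alpha,\omega_0\rangle$ and ends with the next reset. A completed cycle of honest moves is a won play followed by a reset, so it has exactly $L$ edges.

\begin{lemma}\label{lem:network}
Let $z_j$ be the vector after $j$ edges. There is $C_0=\poly(d)$ such that the following hold.
\begin{enumerate}
\item[(i)] With zero bets, $\|z_j\|_\infty\le C_0\gamma^{j/L}\|z_0\|_\infty$ for every initial node, initial vector and path.
\item[(ii)] If $p(\omega_0)\le\frac34$, then from every initial node and vector the controller can keep $\|z_j\|_\infty$ and the absolute values of its bets at most $C_0\|z_0\|_\infty$, on all paths.
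\item[(iii)] Let $\alpha>0$, and let $\omega$ be reachable from $\omega_0$ with $p(\omega)=1$. Whatever the bets, the adversary can move honestly from $\langle\alpha,\omega\rangle$ to some $\langle\alpha',\omega_0\rangle$ with $\alpha'\ge\gamma\alpha$, using one reset.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce (i) and (ii) to bounds on amplitudes. All edge maps have norm at most $4d^2$, and those of automaton transitions have norm at most $1$. Hence the norm grows by a factor of at most $\poly(d)$ between successive visits to the hub, and the same holds before the first visit and after the last. With zero bets, the vector has the form $\langle\alpha,\omega\rangle$ from the second visit on, and $|\alpha|$ does not increase until a reset. Thus, up to and including the first reset, zero bets keep the norm at most $\poly(d)\|z_0\|_\infty$. It remains to bound amplitudes and bets during the cycles that follow.

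(i) With zero bets, rounds do not increase $|\alpha|$. An honest cycle has $L$ edges and multiplies $\alpha$ by $\gamma$. In any other completed cycle, the first dishonest move occurs at a word of length $s$. By~\eqref{eq:gap}, such a cycle multiplies $|\alpha|$ by at most $\gamma(1-\Delta)\le1$.

(ii) By linearity, it suffices to treat a cycle that starts with amplitude $1$. Put $\tau=\Delta/2$ and
\[
U(\omega)=1-\tau p(\omega),\qquad U_\eps(\omega)=1-\tau p_\eps(\omega).
\]
These numbers lie in $[1-\tau,1]$. As long as all moves of the cycle have been honest and $\omega\ne\omega_{\rm win}$, the controller bets
\[
u=\alpha\,\frac{U_+(\omega)-U_-(\omega)}{2U(\omega)}.
\]
Otherwise it bets $0$. By~\eqref{eq:p} and~\eqref{eq:round}, an honest round $\omega\to_\eps\omega'$ changes the amplitude to $\alpha U_\eps(\omega)/U(\omega)$. Since $U_\eps(\omega)\le U(\omega')$, the ratio $\alpha/U(\omega)$ stays positive and does not increase. Until the first dishonest move or reset, we therefore have
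\[
0<\alpha\le\frac{U(\omega)}{U(\omega_0)}\le\frac1{1-\tau},\qquad |u|\le\frac{\tau}{2(1-\tau)}.
\]
If the cycle is honest, the amplitude just before the reset is at most
\[
\frac{U(\omega_{\rm win})}{U(\omega_0)}\le\frac{1-\tau}{1-3\tau/4}\le1-\frac\tau4.
\]
Otherwise, consider the first dishonest move. Leaving aside the factor $\gamma$ if that move is a reset, it produces an amplitude of absolute value at most
\[
\frac{1-\Delta+\tau/2}{1-\tau}=\frac{1-3\tau/2}{1-\tau}\le1-\frac\tau2,
\]
and later rounds do not increase it. In both cases, a completed cycle ends with $|\alpha|\le\gamma(1-\Delta/8)\le1$. Throughout any cycle, completed or not, $|\alpha|\le2$ and $|u|\le1$.

(iii) If $p(\omega)=1$ and $\omega\ne\omega_{\rm win}$, then $p_+(\omega)=p_-(\omega)=1$. The adversary picks a sign with $\eps u\ge0$ and moves honestly to an $\eps$-successor with $p=1$. The amplitude does not decrease. Since plays are finite, it reaches $\omega_{\rm win}$, where it resets.
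\end{proof}

\subsection{Two modes under arbitrary switching}

We now turn $\calN$ into a graph $\calN'$ with edge labels in $\{1,2\}$. Give the edges $e$ of $\calN$ distinct codes $b_e\in\{1,2\}^q$, where $q\ge1$ depends only on the game.

Split each node $a$ into $a^{\rm in}$ and $a^{\rm out}$, with two edges from $a^{\rm in}$ to $a^{\rm out}$ labeled $1$ and $2$. Replace each edge $e$ from $a$ to $a'$ by a path from $a^{\rm out}$ to $a'^{\,\rm in}$ that spells $b_eb_e$. Merge the first halves of the paths leaving $a^{\rm out}$ along their common prefixes. Merge the second halves of the paths entering $a'^{\,\rm in}$ along their common suffixes. The midpoints remain distinct because the codes are distinct. By construction,
\begin{equation}\label{eq:injective}
\text{each node of $\calN'$ has at most one outgoing and at most one incoming edge with each label.}
\end{equation}
The edge entering the midpoint of $e$ carries the map of $e$. All other edges carry identity maps, and the nodes receive the corresponding spaces. One edge of $\calN$ now takes $H=2q+1$ steps, and an honest cycle takes $D=HL$ steps.

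Let $\Re^n$ be the direct sum of the node spaces, which we call \emph{blocks}. The number of blocks depends only on the game. Hence $n=O(d^3)$, and \emph{with the short encoding, $n$ depends only on the game}. Let $\bar A_i$ be the block matrix formed by the edges labeled $i$. Let $\bar b$ be the unit vector of the coordinate $v$ in the block $h^{\rm out}$. Consider
\begin{equation}\label{eq:bar}
\bar x_{k+1}=\bar A_{\sigma(k)}\bar x_k+\bar b\,\bar u_k.
\end{equation}
Let $x_0$ be $\langle1,\omega_0\rangle$ in the block $h^{\rm in}$ and zero elsewhere, so that $1\le|x_0|^2\le d$. System~\eqref{eq:bar} is related to $\calN$ in two ways.
\begin{enumerate}
\item[(F1)] Suppose that the state is supported on one block, and that the input is zero unless this block is $h^{\rm in}$. If the mode labels an outgoing edge, the state moves along that edge and remains supported on one block. Otherwise it vanishes. At $h^{\rm in}$ both modes lead to $h^{\rm out}$, and the input acts as the bet.
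\item[(F2)] Suppose that $\sigma$ spells a path of $\calN'$ from $h^{\rm in}$. Then, \emph{whatever the inputs}, the component of the state in the current block of this path evolves as in $\calN$. The bets are the inputs applied while the path is at $h^{\rm in}$. Indeed, inputs at other times enter a block different from the next block of the path, and by~\eqref{eq:injective} no other block feeds into the path.
\end{enumerate}
At $h^{\rm in}$, our adversary will always use mode $1$. It selects the sign only afterwards, so knowledge of the current mode does not help the controller.

Finally, we scale the system. For $\lambda\in(0,1)$, let $\calP(\lambda)$ be the elementary system with $A_i=\lambda\bar A_i$ and $B_1=B_2=\bar b$. Its trajectories correspond to those of~\eqref{eq:bar} through $x_k=\lambda^k\bar x_k$ and $u_k=\lambda^{k+1}\bar u_k$. We say that a trajectory from $x_0$ is \emph{pumped} if $|\bar x_{jD}|\ge\gamma^j$ for all $j\in\Ne$.

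\begin{proposition}\label{prop:plant}
Fix $\eta\in(0,1)$. In time $\poly(s+\log T)$, one can compute integers $\kappa_0,\kappa_1\le\poly(dsT/\Delta)$ with $s\le\kappa_0\le\kappa_1^\eta$, and rational systems $\calP_0=\calP(\lambda_0)$ and $\calP_1=\calP(\lambda_1)$, such that:
\begin{enumerate}
\item[(i)] $\calP_1$ is $\kappa_1$-stable;
\item[(ii)] if $p(\omega_0)\le\frac34$, both systems are $\kappa_0$-stabilizable;
\item[(iii)] if $p(\omega_0)=1$, every strategy for either system has a pumped trajectory;
\item[(iv)] pumped trajectories of $\calP_0$ are unbounded, and those of $\calP_1$ cost more than $\kappa_1^{1-\eta}\kappa_0|x_0|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g=(\ln\gamma)/D$, so that $\Delta/(16D)\le g\le1$. Decompose an arbitrary initial state of~\eqref{eq:bar} into its blocks. With zero input, each component vanishes or reaches a node $a^{\rm in}$ within $H$ steps, passing through at most one edge map of $\calN$. From then on, (F1) and Lemma~\ref{lem:network} apply to it. Strategies depend only on past modes, so those of the different components can be added. We obtain an explicit integer $C=\poly(d)$, with $C\ge d$, such that for every initial state and every $\sigma$,
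\begin{align}
|\bar x_k|&\le Ce^{gk}|\bar x_0|&&\text{under the zero input},\label{eq:open}\\
|\bar x_k|,\ |\bar u_k|&\le C|\bar x_0|&&\text{under a suitable strategy, if }p(\omega_0)\le\tfrac34.\label{eq:closed}
\end{align}
Set $\kappa_0=64C^2D/\Delta$, $\kappa_1=\kappa_0^{\lceil3/\eta\rceil}$ and $\delta=C^2/\kappa_1\le\frac12$. Choose rationals
\[
\lambda_0\in[e^{-2g/3},e^{-g/2}],\qquad\lambda_1\in[e^{-g-2\delta},e^{-g-\delta}].
\]
This requires computing $O(\log\kappa_1)$ bits of the endpoints. Below we use $t/2\le1-e^{-t}$ for $t\in[0,1]$ and $1-e^{-t}\le t$ for $t\ge0$.

(i) By~\eqref{eq:open}, the zero input costs at most $C^2|x|^2/(1-e^{-2\delta})\le\kappa_1|x|^2$ from any state $x$.

(ii) Both scalings satisfy $\lambda^2\le e^{-g}$. By~\eqref{eq:closed}, there is a strategy of cost at most
\[
\frac{2C^2|x|^2}{1-e^{-g}}\le\frac{4C^2|x|^2}{g}\le\kappa_0|x|^2.
\]
The claim follows from Proposition~\ref{prop:dp}.

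(iii) Apply Lemma~\ref{lem:network}(iii) repeatedly, using (F2). The amplitude at time $jD$ is at least $\gamma^j$, and it is a coordinate of $\bar x_{jD}$.

(iv) A pumped trajectory satisfies $|x_{jD}|\ge(\lambda e^g)^{jD}$. For $\calP_0$, we have $\lambda_0e^g>1$. For $\calP_1$, the cost is at least
\[
\sum_{j\ge0}e^{-4\delta Dj}\ge\frac1{4\delta D}\ge\frac{\kappa_1|x_0|^2}{4C^3D}>\frac{\kappa_1|x_0|^2}{\kappa_0^2}\ge\kappa_1^{1-\eta}\kappa_0|x_0|^2,
\]
because $|x_0|^2\le C$ and $\kappa_0^3\le\kappa_1^\eta$.
\end{proof}

\section{The complexity of controllers and value functions}\label{sec:main}

We apply the construction to the games of Lemma~\ref{lem:game}, in two regimes.
\begin{itemize}
\item For $\calL\in\PSPACE$, we use the long encoding. Then $\kappa_0$, $\kappa_1$ and the instance size are all $\poly(\ell)$.
\item For $\calL\in\EXP$, we use the short encoding. Then the instance size, which includes $\log\kappa_0$ or $\log\kappa_1$, is $\poly(\ell)$, and the dimension does not depend on $\ell$.
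\end{itemize}
We fix one $\EXP$-complete language and denote the resulting dimension by $n_0$.

\subsection{Controller size}

Take $\omega_0=o_\ell$. The systems $\calP_0$ and $\calP_1$ then depend only on $\ell$, and both are $\kappa_0$-stabilizable since $p(o_\ell)\le\frac34$. In each cycle, the adversary picks a word $w$, and the controller must bet on whether $w\in\calL$. A controller may make mistakes, and its answers may depend on its memory and on the state. The next proposition shows that a correct circuit for $\calL$ can nevertheless be extracted from it.

\begin{proposition}[Extraction]\label{prop:extract}
Let $\omega_0=o_\ell$. Suppose that a mode-dependent digital controller of size $S$, applied to $\calP_0$ or $\calP_1$, has no pumped trajectory. Then $\calL\cap\{0,1\}^\ell$ is decided by a Boolean circuit of size $\poly(S+\ell)$.
\end{proposition}

\begin{proof}
We track the amplitude along the adversary's path as in (F2). Call time $jD$ a \emph{checkpoint} if the adversary has completed $j$ honest cycles and the amplitude is at least $\gamma^j$. Time $0$ is a checkpoint.

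At a checkpoint, define the \emph{probe} of $w\in\{0,1\}^\ell$ as follows. The adversary plays mode $1$, observes the bet $u$, and chooses a sign $\eps$ with $\eps u\ge0$. This sign does not depend on $w$. It plays the honest round $o_\ell\to_\eps[w]$, and then mode $1$ again. Let $u(w)$ be the input returned by the controller at this last step. The probe lasts $H(s+2)+1$ steps and does not decrease the amplitude. Its mode sequence is computable from $w$ and $\eps$ in polynomial time.

\emph{Step 1: at some checkpoint, all answers are correct.} Suppose that $\chi(w)u(w)\ge0$ for some $w$. The adversary can then follow the probe of $w$ with the honest round $[w]\to_{\chi(w)}[w,\chi(w)]$, which does not decrease the amplitude. Since $p([w,\chi(w)])=1$, Lemma~\ref{lem:network}(iii) takes it to the next checkpoint. If this could be repeated forever, the trajectory would be pumped. Hence there is a checkpoint, with state $x^\sharp$ and controller memory $\mu$, at which
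\begin{equation}\label{eq:sign}
\chi(w)\,u(w)<0\qquad\text{for all }w\in\{0,1\}^\ell.
\end{equation}

\emph{Step 2: the state can be replaced by one with a short description.} The checkpoint may occur very late, so $x^\sharp$ may have many bits. At step $j$ of the probe of $w$, the state is $F_{w,j}x^\sharp+f_{w,j}$. Here $F_{w,j}$ is a product of $j$ system matrices, and $f_{w,j}$ is the contribution of the inputs applied during that probe. Both have $\poly(S+\ell)$ bits, since the word length is at most $S$.

Require of $x\in\Re^n$ that $F_{w,j}x+f_{w,j}$ have the same reading as $F_{w,j}x^\sharp+f_{w,j}$, for all $w$ and $j$. This is a finite system of weak and strict linear inequalities, each of bit length $\poly(S+\ell)$, and $x^\sharp$ satisfies it. Introduce a common slack $t\le1$ in the strict inequalities and maximize $t$. The optimum is positive. A linear program with a finite optimum has an optimal solution whose bit length is polynomial in the dimension and in the largest bit length of a single inequality, regardless of their number~\cite[Chapter~10]{Sch86}. We thus obtain a solution $x^\flat$ with $\poly(S+\ell)$ bits.

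By induction on $j$, the closed loop started from $(x^\flat,\mu)$ produces the same readings, memories and inputs during every probe as the one started from $(x^\sharp,\mu)$.

\emph{Step 3: the circuit.} Hardwire the system, the controller, $x^\flat$, $\mu$ and $\eps$. On input $w$, simulate the probe in exact rational arithmetic and accept if $u(w)<0$. This takes time $\poly(S+\ell)$, so it can be done by a circuit of size $\poly(S+\ell)$. It is correct by~\eqref{eq:sign}.
\end{proof}

\begin{theorem}[Controller size]\label{thm:controllers}
Fix $\eta\in(0,1)$. Say that digital controllers are \emph{small} if their size is bounded by a polynomial in $Z+\kappa$ that does not depend on the instance. The following are equivalent.
\begin{enumerate}
\item[(a)] $\PSPACE\subseteq\Ppoly$.
\item[(b)] Every $\kappa$-stabilizable instance is kept bounded by a small mode-independent controller.
\item[(c)] Every elementary $\kappa$-stabilizable instance is kept bounded by a small mode-dependent controller.
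\item[(d)] Every elementary $\kappa$-stable instance has a small mode-dependent controller of cost at most $\kappa^{1-\eta}J^\star(x_0)$.
\end{enumerate}
If ``small'' means polynomial in $Z$ alone, the same equivalences hold with $\EXP$ in place of $\PSPACE$. In that case, they remain true when (c) and (d) are restricted to dimension $n_0$.
\end{theorem}

\begin{proof}
Clearly (b) implies (c).

Assume (c) or (d). Let $\calL$ be any language in $\PSPACE$ in the first regime, and the fixed $\EXP$-complete language in the second. Take $\omega_0=o_\ell$. Under (c), consider the instance $(\calP_0,x_0,\kappa_0)$. Under (d), consider $(\calP_1,x_0,\kappa_1)$, for which $J^\star(x_0)\le\kappa_0|x_0|^2$. In both cases, the assumed controller has size $\poly(\ell)$, and by Proposition~\ref{prop:plant}(iv) it has no pumped trajectory. Proposition~\ref{prop:extract} gives $\calL\in\Ppoly$, which proves (a).

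Now assume (a). Each bit of the input $u$ in Proposition~\ref{prop:algo}(ii) is computable in polynomial space for unary $\kappa$, and in exponential time for binary $\kappa$. By (a), this input is computed by a small circuit whenever the state and the accuracy $\beta\le\frac12$ have $\poly(Z)$ bits. We apply this circuit to the reading of $x_k$.

Let $R^2=\kappa(|x_0|^2+1)$. For states in the ball $|x|\le R$, the relevant inputs and successors have norm at most $2^{\poly(Z)}$. On these sets, $c$ and $J^\star$ have Lipschitz constants at most $2^{\poly(Z)}$. A word length $r=\poly(Z)$ therefore avoids clipping and makes the rounding errors small enough that
\begin{equation}\label{eq:digital}
c(x_k,u_k)+J^\star(x_{k+1})\le J^\star(x_k)+2\beta\qquad\text{whenever }|x_k|\le R.
\end{equation}
Since $c(x_k,u_k)\ge J^\star(x_k)/\kappa$, induction gives
\[
|x_k|^2\le J^\star(x_k)\le(1-1/\kappa)^kJ^\star(x_0)+2\kappa\beta\le R^2.
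\]
This proves (b).

For a $\kappa$-stable instance, add a counter that sets the input to zero from time $N$ on. By~\eqref{eq:digital}, the cost is at most
\[
J^\star(x_0)+2N\beta+\kappa|x_N|^2\le\big(1+\kappa(1-1/\kappa)^N\big)J^\star(x_0)+2(N+\kappa^2)\beta.
\]
We have $J^\star(x_0)\ge|x_0|^2\ge2^{-O(Z)}$. Thus suitable $N=O(\kappa\log\kappa)$ and $\beta=2^{-\poly(Z)}$ bring the cost below $2^{1-\eta}J^\star(x_0)\le\kappa^{1-\eta}J^\star(x_0)$. The counter has $O(\log N)$ bits, so the controller is small. This proves (d).
\end{proof}

The exponent in (d) is sharp, since the zero input costs at most $\kappa|x_0|^2\le\kappa J^\star(x_0)$. The theorem also shows that its complexity assumption cannot be avoided: an unconditional proof that small controllers do not exist would prove the corresponding circuit lower bound.

\subsection{Value functions and stabilizability}

For fixed $\eta\in(0,\frac12)$, consider two promise problems.
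\begin{itemize}
\item \textsc{Value}: given a $\kappa$-stable instance, distinguish the case $J^\star\le\kappa^\eta|\cdot|^2$ from the case $J^\star(x_0)\ge\kappa^{1-\eta}|x_0|^2$.
\item \textsc{Stabilizability}: given an instance, distinguish the case where it is $\kappa$-stabilizable from the case where every strategy has an unbounded trajectory from $x_0$.
\end{itemize}

\begin{theorem}[Computational complexity]\label{thm:values}
Both problems are $\PSPACE$-complete when $\kappa$ is given in unary, and $\EXP$-complete when $\kappa$ is given in binary. Hardness holds for elementary systems and, in the binary case, in dimension $n_0$. In particular, there is $a>0$ such that no algorithm solves either problem for elementary systems of dimension $n_0$ in time $O(2^{Z^a})$.
\end{theorem}

\begin{proof}
For hardness, given $w$, apply Proposition~\ref{prop:plant} with $\omega_0=[w,+]$. The system $\calP_1$ is always $\kappa_1$-stable. If $w\notin\calL$, then $p(\omega_0)\le\frac12$, so both systems are $\kappa_0$-stabilizable, with $\kappa_0\le\kappa_1^\eta$. If $w\in\calL$, every strategy has a pumped trajectory. This trajectory is unbounded for $\calP_0$ and costs more than $\kappa_1^{1-\eta}|x_0|^2$ for $\calP_1$. Thus $(\calP_0,x_0,\kappa_0)$ and $(\calP_1,x_0,\kappa_1)$ are polynomial-time reductions in both regimes.

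Membership of \textsc{Value} follows from Proposition~\ref{prop:algo}(ii). For \textsc{Stabilizability}, put $\kappa'=2n\kappa$ and choose $N=O(\kappa'\log\kappa')$ with $\kappa'(1-1/\kappa')^N\le\frac12$. For $k=1,\dots,N+1$ in turn, compute all the numbers $\min\{J_k(e_j),2\kappa\}$ within $\frac14$. If a result exceeds $\kappa+\frac12$, the system is not $\kappa$-stabilizable. Otherwise $J_k(e_j)<2\kappa$ for all $j$, and $J_k\le\kappa'|\cdot|^2$ because $\sqrt{J_k}$ is a norm. This is the hypothesis needed to apply Proposition~\ref{prop:algo}(i) at the next step. If all tests pass, $J^\star$ is finite by Proposition~\ref{prop:dp}, which excludes the second case.

The last assertion follows from $\EXP$-hardness and the time hierarchy theorem.
\end{proof}

Together with Proposition~\ref{prop:algo}(ii), the theorem shows that approximating $J^\star$ within the factor $\kappa^{1-3\eta}$, for small $\eta$, is as hard as computing it to polynomially many bits.

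\begin{remark}
Without an input, the recursion in Proposition~\ref{prop:algo} contains only maxima. A large value can then be verified by guessing the modes, so \textsc{Value} lies in $\NP$ for unary $\kappa$ and in $\PSPACE$ for binary $\kappa$. One scalar input raises these classes to $\PSPACE$ and $\EXP$, although the optimization over the input is convex.
\end{remark}

\section{Consequences for path-complete policies and robust MPC}\label{sec:consequences}

In the linear-quadratic setting, the policies of~\cite{NBBJ} have the form
\begin{equation}\label{eq:pc}
\phi(x)=K_{E(x)}x,\qquad E(x)\in\argmin_{E\in\calS_{\mathcal H}}\ \max_{a\in E}\ x^\top P_ax,
\end{equation}
where $\calS$ is the node set of a path-complete graph and $\calS_{\mathcal H}\subseteq2^{\calS}$ is the node set of a reachability graph. An \emph{$r$-bit implementation} stores the matrix entries with $r$ bits, and uses word length $r$ for readings and inputs.

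\begin{corollary}
Unless $\PSPACE\subseteq\Ppoly$, there is no polynomial $P$ such that every elementary $\kappa$-stabilizable instance is kept bounded by an $r$-bit implementation of a policy~\eqref{eq:pc} with $|\calS|+|\calS_{\mathcal H}|+r\le P(Z+\kappa)$.
\end{corollary}

\begin{proof}
Such an implementation is a digital controller of size $\poly(n+|\calS|+|\calS_{\mathcal H}|+r)$. Apply Theorem~\ref{thm:controllers}.
\end{proof}

The corollary does not assume that the matrices satisfy any Bellman inequality. The obstruction therefore persists if one gives up the certificate or changes the synthesis method.

RMPC without terminal cost evaluates $J_N(x_0)$ through a convex program over a scenario tree. The next corollary shows that, unless $\mathsf{P}=\PSPACE$, no reformulation or scenario reduction approximates this value in polynomial time.

\begin{corollary}
Given a rational system, a rational state $x_0$ and a horizon $N$ in unary, $J_N(x_0)$ can be approximated within any fixed factor greater than $1$ in polynomial space. For every fixed factor, this task is $\PSPACE$-hard, even for elementary systems that are stable under arbitrary switching.
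\end{corollary}

\begin{proof}
The zero input gives $J_N\le\kappa|\cdot|^2$ for some $\kappa$ of polynomial bit length, so Proposition~\ref{prop:algo}(i) gives the upper bound. For hardness, take the unary instances of \textsc{Value} constructed above with $\eta=\frac14$. By Proposition~\ref{prop:dp}, $J_N\le J^\star\le2J_N$ for some $N=O(\kappa_1\log\kappa_1)$. The two cases thus differ by a factor of at least $\sqrt{\kappa_1}/2$, which tends to infinity with $\ell$.
\end{proof}

\section{Conclusion}

For arbitrarily switched linear systems, the existence of polynomial-size digital controllers is equivalent to an unlikely inclusion of complexity classes. This holds with two modes and one input, and when the controller only has to keep the state bounded. Approximating the optimal value function is $\PSPACE$-complete or $\EXP$-complete, according to whether the bound $\kappa$ is given in unary or in binary. Unless $\PSPACE\subseteq\Ppoly$, offline synthesis therefore cannot always compress robust control into a small policy, and the success of small graphs in practice must come from the structure of the plant.

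Identifying that structure is a natural next step. Another is to find the smallest dimension in which the $\EXP$ results hold, since the constant $n_0$ comes from a general simulation of Turing machines and has not been optimized.

\begin{thebibliography}{99}\small
\bibitem{ACNT} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
\bibitem{AJ16} A.~A. Ahmadi and R.~M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.}, 21, 2016.
\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.}, 52(1), 2014.
\bibitem{AAKMR} E.~Allender, S.~Arora, M.~Kearns, C.~Moore, and A.~Russell. A note on the representational incompatibility of function approximation and factored dynamics. In \emph{Advances in Neural Information Processing Systems 15}, 2002.
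\bibitem{LDG25} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759, 2025.
\bibitem{LDG26} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.
\bibitem{AB09} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{BM99} F.~Blanchini and A.~Megretski. Robust state feedback control of LTV systems: Nonlinear is better than linear. \emph{IEEE Trans. Automat. Control}, 44(4), 1999.
\bibitem{BC03} V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory Comput. Syst.}, 36(3), 2003.
\bibitem{BT00} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41(2), 2000.
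\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1), 1981.
\bibitem{CT89} C.-S. Chow and J.~N. Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5(4), 1989.
\bibitem{CRR} J.~C. Cox, S.~A. Ross, and M.~Rubinstein. Option pricing: A simplified approach. \emph{J. Financial Economics}, 7(3), 1979.
\bibitem{FL93} L.~Fortnow and C.~Lund. Interactive proof systems and alternating time-space complexity. \emph{Theoret. Comput. Sci.}, 113(1), 1993.
\bibitem{Koz14} V.~Kozyakin. The Berger--Wang formula for the Markovian joint spectral radius. \emph{Linear Algebra Appl.}, 448, 2014.
\bibitem{LR06} B.~Lincoln and A.~Rantzer. Relaxing dynamic programming. \emph{IEEE Trans. Automat. Control}, 51(8), 2006.
\bibitem{Lit97} M.~L. Littman. Probabilistic propositional planning: Representations and complexity. In \emph{Proc. AAAI}, 1997.
\bibitem{Lof} J.~L\"ofberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.
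\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39(4), 1992.
\bibitem{NBBJconf} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. A path-complete approach for optimal control of switched systems. arXiv:2602.04310, 2026.
\bibitem{NBBJ} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. Robust optimal control of arbitrarily switched systems: A path-complete framework. arXiv:2607.15055, 2026.
\bibitem{Pap85} C.~H. Papadimitriou. Games against nature. \emph{J. Comput. System Sci.}, 31(2), 1985.
\bibitem{PT87} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.}, 12(3), 1987.
\bibitem{PLG} F.~Picchiotti, T.~Alves Lima, and A.~Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455, 2026.
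\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{SV} G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.
\bibitem{Sha92} A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39(4), 1992.
\bibitem{TB97} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems}, 10(1), 1997.
\bibitem{VH} M.~E. Villanueva and B.~Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.
\end{thebibliography}

\appendix
\section{The protocol of Proposition~\ref{prop:ip}}\label{app:ip}

We recall the standard protocol because two of its features are essential here. True statements are accepted with probability exactly $1$, and each message fits in the verifier's memory before the next coin is tossed.

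By~\cite{CKS}, $\calL$ is decided by an alternating machine whose configurations have $q=\poly(\ell)$ bits and whose computations have depth at most $t=2^{\poly(\ell)}$. For $\calL\in\PSPACE$, one can take $t=\poly(\ell)$. We may assume that each configuration has an ordered pair of successors, and that halting configurations are their own successors.

There are Boolean formulas of polynomial size expressing that $z$ is accepting, and that $z$ is universal, respectively existential, with successors $y,y'$. Arithmetize them over a finite field $\mathbb F$ of characteristic two. This gives efficiently evaluable polynomials $\psi_0$, $\psi_\forall$ and $\psi_\exists$ of degree at most $e=\poly(\ell)$. Define $F_0=\psi_0$ and
\[
F_{j+1}(z)=\sum_{y,y'\in\{0,1\}^q}\Big[\psi_\forall(z,y,y')F_j(y)F_j(y')+\psi_\exists(z,y,y')\big(F_j(y)+F_j(y')-F_j(y)F_j(y')\big)\Big].
\]
Every $F_j$ has degree at most $e$. Moreover, $w\in\calL$ if and only if $F_t$ equals $1$ at the initial configuration.

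The verifier holds one claimed value $F_{j+1}(z)$. The sum-check protocol~\cite{LFKN}, with $2q$ variables and degree at most $3e$, reduces it to a claim about the summand at a random pair $y,y'\in\mathbb F^q$. The prover then sends a univariate polynomial of degree at most $e$, claimed to be $\xi\mapsto F_j(y+\xi(y'-y))$. The verifier checks the summand using its values at $0$ and $1$. It then draws $\xi$ at random and keeps only the resulting claim about $F_j$. After $t$ such phases, it evaluates $F_0$ itself.

A truthful prover passes every check. In each phase, a false claim passes the checks and becomes true with probability at most $(6q+1)e/|\mathbb F|$. It suffices to take $|\mathbb F|\ge2t(6q+1)e$. Field elements and messages then have $\poly(\ell)$ bits, so the verifier uses space $\poly(\ell)$ and time $t\cdot\poly(\ell)$.

\end{document}
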